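# A Quadratic Query Threshold for Meta-Learning Linear Quadratic Regulators: Tight Model-free Bounds under Cost Heterogeneity and an Unknown Initial Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many exact cost evaluations are needed to adapt to $N$ unseen linear quadratic regulator (LQR) tasks after $T$ evaluations on training tasks. The tasks have $n_x$ states and $n_u\le n_x$ inputs. They share their dynamics and an unknown initial covariance, and their cost matrices differ by at most $\epsilon$. The learner is given the optimal controller of a reference task and must reach cost gap $\epsilon'$ on three quarters of the unseen tasks in expectation. For well-conditioned tasks, large $n_x$, small $n_u\epsilon^2$, and $\epsilon'$ below a small multiple of $n_u\epsilon^2$, we determine the answer up to constants on both sides of a threshold. If $T\le cn_x^2$, it is
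$$\Theta\Big(Nn_xn_u+\min\Big\{n_x^2,\;Nn_xn_u\log\frac{n_u\epsilon^2}{\epsilon'}\Big\}\Big),$$
the same as with no training. If $T\ge72n_x^2$ and computation is unrestricted, it is $\Theta(Nn_xn_u)$, even for $\epsilon'=0$. Thus, in the worst case, no method with $o(n_x^2)$ queries improves by more than a constant factor on fine-tuning each task separately by policy gradient.

## 1 Introduction

Meta-learning aims to turn experience with past tasks into fast learning on new ones. In model-agnostic meta-learning (MAML) (Finn et al., 2017), that experience is stored in an initialization, and each new task is handled by policy gradient (PG) steps. Much of the training data is then discarded. A learner could also use it to fit a preconditioner or a partial model, and could share information among the new tasks. It is natural to ask how much this would save.

The LQR problem allows a precise answer. Following the stationarity analysis of Musavi and Dullerud (2023), Toso et al. (2024) show that model-free MAML, with access to a cost oracle, approaches each task's optimal cost up to a bias quadratic in the heterogeneity. They leave the improvement of its query complexity to future work. Later work reduces the number of training tasks used (Zhan et al., 2025) and refines the heterogeneity measure (Stamouli et al., 2025). For a single task, logarithmically many evaluations in the inverse accuracy suffice (Mohammadi et al., 2021). All of these are upper bounds. The lower bounds of Tu and Recht (2019) for PG and of Saunshi et al. (2020) for convex meta-learning concern particular classes of algorithms with noisy data.

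An exact cost value can carry unboundedly many bits, so lower bounds for this oracle need different arguments. For one linear system, there are lower bounds on matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). Kacham and Woodruff (2023) bound the rounds of general linear measurements needed for low-rank recovery. Kerger (2026) and Zhang et al. (2026) treat exact values of a nonsmooth convex function. The closest work we know is that of Dorn et al. (2026). They view values of a quadratic as linear measurements of a random matrix, and study its posterior to obtain a product of dimension and accuracy factors.

Bounds for a single generic objective do not settle our question, for two reasons. First, an LQR cost has $n_xn_u$ variables but only $O(n_x^2)$ parameters. One state covariance governs the curvature for all inputs, and can do so for all tasks, so a query might serve many of them at once. Second, the training budget may far exceed the cost of solving one task from scratch. We therefore need a lower bound for many linear systems with the *same* matrix, valid after a constant fraction of that matrix has been measured. To our knowledge, no such bound has been published.

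**Contributions:**

- We prove that, after at most $cn_x^2$ training queries, adaptation requires $\Omega(\min\{n_x^2,Nn_xn_u\log(n_u\epsilon^2/\epsilon')\})$ queries (Theorem 1). This holds for all randomized adaptive learners, all $n_u\le n_x$ and all $N$, provided $n_x$ is large and $\epsilon'\le cn_u\epsilon^2$. The hard tasks have known dynamics and an unknown initial covariance close to the identity.
- For well-conditioned tasks with small $n_u\epsilon^2$, we give matching upper bounds. We also show that $72n_x^2$ training queries remove the dependence on accuracy (Theorem 2). The threshold for useful meta-training, beyond finding an initialization, is therefore of order $n_x^2$.

## 2 Meta-Learning for the LQR Problem

A task $(A,B,Q,R)$ has dynamics $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $n_u\le n_x$. The initial state has mean zero and covariance $\Sigma_0\succ0$. Under $u_t=-Kx_t$, let
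$$J(K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad \Sigma_K=\mathbb E\sum_{t\ge0}x_tx_t^\top .$$
For stabilizing $K$, let $P_K$ solve $P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK)$. Write $K^\star$ for the optimal gain and $R_\star=R+B^\top P_{K^\star}B$.

**Lemma 1** (Fazel et al., 2018). *For stabilizing $K$, we have $\nabla J(K)=2\big(RK-B^\top P_K(A-BK)\big)\Sigma_K$ and*
$$J(K)-J(K^\star)=\operatorname{tr}\big(R_\star(K-K^\star)\Sigma_K(K-K^\star)^\top\big)\le\frac{\|\Sigma_{K^\star}\|\,\|\nabla J(K)\|_F^2}{\sigma_{\min}(\Sigma_0)^2\,\sigma_{\min}(R)}.\tag{1}$$

### 2.1 Task Heterogeneity

We work in the cost heterogeneity setting of Toso et al. (2024), which in their notation is $\epsilon_1=\epsilon_2=0$ and $\epsilon_3=\epsilon_4=\epsilon$.

**Definition 1.** Let $\kappa\ge2$ and $0<\epsilon\le1/\kappa$. A *$(\kappa,\epsilon)$-family* consists of shared matrices $(A,B,\Sigma_0)$, a reference cost $(\bar Q,\bar R)$, and a distribution on $(Q,R)$, such that:

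- $\|Q-\bar Q\|\le\epsilon/2$ and $\|R-\bar R\|\le\epsilon/2$ almost surely;
- $\|A\|,\|B\|\le\kappa$;
- the eigenvalues of $\Sigma_0$, $\bar Q$, $\bar R$ and the reference Riccati solution $\bar P$ lie in $[1/\kappa,\kappa]$.

We denote the optimal gain of the reference task by $K_0$.

**Lemma 2** (Uniform bounds). *Let $\mathcal B=\{K:\|K-K_0\|_F<\kappa^{-4}/4\}$. Every $K\in\mathcal B$ is stabilizing. On $\mathcal B$, the matrix $\Sigma_K$ and its first two derivatives along directions of unit Frobenius norm have spectral norm $O_\kappa(1)$. Every task satisfies $\|R_\star\|=O_\kappa(1)$ and $\|K^\star-K_0\|_F^2=O_\kappa(n_u\epsilon^2)$.*

The proof is in Appendix A.2.

### 2.2 Model-free Adaptation

A query specifies a task and any gain $K$. It returns $J(K)$ exactly, or $+\infty$ if $K$ is not stabilizing. The learner knows the dimensions, $\kappa$, $\epsilon$, the target gap $\epsilon'$, and $K_0$. It may be adaptive and randomized, with unlimited memory and computation. It acts in two phases.

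1. **Meta-training.** It makes at most $T$ queries to any number of independent tasks from the family.
2. **Adaptation.** It receives access to $N$ fresh independent tasks. It makes at most $q$ further queries in total, to old or new tasks, and outputs $\widehat K_1,\dots,\widehat K_N$.

**Definition 2.** The *adaptation complexity* $q^\star(T)$ is the least $q$ for which some learner achieves, on every $(\kappa,\epsilon)$-family,
$$\frac1N\sum_{j=1}^N\mathbb P\Big(J^{(j)}(\widehat K_j)-J^{(j)}(K_j^\star)\le\epsilon'\Big)\ge\frac34 .$$

**Remark 1.** By Lemmas 1 and 2, $K_0$ has gap $O_\kappa(n_u\epsilon^2)$ on every task. This is the kind of initialization that MAML seeks. Supplying it for free lets $q^\star(T)$ measure what training contributes beyond it.

## 3 Theoretical Guarantees

Set $L=\log(n_u\epsilon^2/\epsilon')$, with $L=\infty$ when $\epsilon'=0$.

### 3.1 Lower Bounds

**Theorem 1.** *There are universal constants $c,n_0>0$ with the following property. Suppose that $n_x\ge n_0$, $1\le n_u\le n_x$, $N\ge1$, $\kappa\ge2$, $0<\epsilon\le1/\kappa$ and $0\le\epsilon'\le cn_u\epsilon^2$. Then*
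$$q^\star(T)\ge cNn_xn_u\quad\text{for every }T,\tag{2}$$
$$q^\star(T)\ge c\min\{n_x^2,\;Nn_xn_uL\}\quad\text{for every }T\le cn_x^2.\tag{3}$$
*Both bounds hold even if the learner is told $A$, $B$ and $R$.*

The proof is in Appendix A.5. Bound (2) is a dimension count. The main result is (3), in which the numbers of tasks, states, inputs and digits of accuracy all multiply.

### 3.2 Upper Bounds

**Theorem 2.** *For each $\kappa\ge2$ there are $c_\kappa,C_\kappa>0$ such that, if $n_u\epsilon^2\le c_\kappa$ and $L\ge1$, then:*

*(a) $q^\star(0)\le C_\kappa Nn_xn_uL$;*

*(b) $q^\star(0)\le7Nn_xn_u+24n_x^2$;*

*(c) $q^\star(T)\le9Nn_xn_u$ for every $T\ge72n_x^2$.*

*Parts (b) and (c) include $\epsilon'=0$.*

The proof is in Appendix A.6. Part (a) is a standard analysis of finite-difference PG, included to check that its constants are dimension-free. Parts (b) and (c) adapt the generic identification argument of Sontag (2002) to shared and task-specific parameters. We do not claim that these two learners are computationally efficient or robust to noise.

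Under the hypotheses of both theorems, we obtain the following.

| Training budget | Adaptation complexity |
|---|---|
| $0\le T\le cn_x^2$ | $\Theta_\kappa\big(Nn_xn_u+\min\{n_x^2,\,Nn_xn_uL\}\big)$ |
| $T\ge72n_x^2$ | $\Theta(Nn_xn_u)$ |

When $T\le cn_x^2$ and $Nn_uL\le n_x$, separate PG runs from $K_0$ are thus optimal up to a constant. Neither a learned preconditioner nor communication among the unseen tasks changes the order.

The theorems also limit improvements to the heterogeneity bias. Suppose $T\le cn_x^2$ and $Nn_u=o(n_x)$. Then $O(n_xn_u)$ queries per task, the price of a constant number of gradients, leave a worst-case gap $\Omega(n_u\epsilon^2)$. Above the threshold, $9n_xn_u$ queries per task make the gap zero on three quarters of the tasks in expectation.

## 4 A Hard Family of Tasks

Let $r=\min\{n_u,\lfloor n_x/2\rfloor\}$ and $n=n_x-r$. For $n_x\ge2$ we have $n_u/3\le r\le n$ and $n\ge n_x/2$. Fix $\zeta=10^{-5}$. Given a symmetric $W\in\mathbb R^{n\times n}$ and a matrix $b\in\mathbb R^{n\times r}$ with $\|W\|,\|b\|\le3$, put
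$$H=I+\zeta W,\qquad Z=H^{-1}b .$$
Split the state as $(x^1,x^2)\in\mathbb R^n\times\mathbb R^r$ and the input as $(u^1,u^2)\in\mathbb R^r\times\mathbb R^{n_u-r}$. Define
$$x^1_{t+1}=\tfrac12x^1_t,\quad x^2_{t+1}=u^1_t,\quad \Sigma_0=\begin{bmatrix}H&0\\0&I\end{bmatrix},\quad Q=\begin{bmatrix}I&\frac\epsilon8Z\\ \frac\epsilon8Z^\top&I\end{bmatrix},\quad R=I.\tag{4}$$
The matrix $H$ is shared, and $b$ varies with the task.

**Lemma 3** (Costs are linear measurements). *For fixed $W$, every distribution on such $b$ gives a $(\kappa,\epsilon)$-family with $K_0=0$. The stabilizing set does not depend on $(H,b)$. For each stabilizing $K$, the cost $J(K)$ is a known affine function of $(H,b)$. Moreover, if $\widehat Z^\top$ is $32/\epsilon$ times the upper left $r\times n$ block of $K$, then*
$$\|b-H\widehat Z\|_F^2\le2^{12}\epsilon^{-2}\big(J(K)-J(K^\star)\big).\tag{5}$$

Adaptation therefore solves $N$ matrix equations with a common coefficient matrix. We next drop the norm constraints and draw the data at random. Let $\sqrt nW$ be standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Independently, let $b_1,\dots,b_N\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries.

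**Proposition 1** (Many systems after preprocessing). *There are universal $c_0,k_0>0$ such that the following holds for all sufficiently large $n$. Let $p=Nr$, let $k\ge k_0$ be an integer, and suppose that*
$$T\le c_0n^2,\qquad pk\le c_0n,\qquad q\le c_0npk .$$
*Consider a randomized algorithm that makes $T$ adaptive scalar linear measurements of $H$, followed by $q$ such measurements of $(H,b_1,\dots,b_N)$. Its outputs $\widehat Z_j$ satisfy*
$$\frac1N\sum_{j=1}^N\mathbb P\Big(\|b_j-H\widehat Z_j\|_F^2\le10^{-4}\,r\,4^{-4k}\Big)\le\frac12 .$$

The proofs are in Appendices A.3 and A.4. For Proposition 1, we follow the posterior of the residual, and magnify a combination of its columns whenever that combination becomes small. A comparison with an independent posterior sample shows that each magnification exposes $\Omega(n)$ poorly known directions. A log-determinant potential therefore gains $\Omega(n)$ per magnification and loses only $O(1)$ per query. Since the potential stays $O(np)$, making $pk$ magnifications requires $\Omega(npk)$ queries.

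To keep the posterior well spread, we reveal extra noisy measurements, an idea borrowed from stochastic localization (Eldan, 2013). Independent posterior samples and log-determinant potentials are standard tools in Bayesian inference and sequential learning.

**Remark 2** (Other oracles). Every directional derivative of $J$, of any order, is also affine in $(H,b)$. Theorem 1 therefore holds when a query may return one such derivative exactly. In particular, no variance reduction of gradient or Hessian estimates can overcome it.

## 5 Conclusions and Future Work

For well-conditioned LQR tasks with small cost heterogeneity, we determined the exact-query complexity of adaptation, up to constants, below and above a training budget of order $n_x^2$. Below it, training has no worst-case benefit beyond the initialization, up to a constant factor. Above it, the number of adaptation queries is independent of the accuracy.

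Our lower bound uses the fact that the shared initial covariance is unknown, as the model-free setting of Toso et al. (2024) permits. We do not prove (3) when $\Sigma_0$ is known and only the dynamics are hidden, or under system heterogeneity alone. The sharp dependence on $\kappa$ and an efficient version of Theorem 2(c) also remain open.

## References

- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
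- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
- H. Mohammadi, M. Soltanolkotabi and M. R. Jovanović. On the linear convergence of random search for discrete-time LQR. *IEEE Control Systems Letters*, 2021.
- N. Musavi and G. E. Dullerud. Convergence of gradient-based MAML in LQR. arXiv:2309.06588, 2023.
- N. Saunshi, Y. Zhang, M. Khodak and S. Arora. A sample complexity separation between non-convex and convex meta-learning. *ICML*, 2020.
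- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.
- C. Stamouli, L. F. Toso, A. Tsiamis, G. J. Pappas and J. Anderson. Policy gradient bounds in multitask LQR. arXiv:2509.19266, 2025.
- L. F. Toso, D. Zhan, J. Anderson and H. Wang. Meta-learning linear quadratic regulators: A policy gradient MAML approach for model-free LQR. arXiv:2401.14534, 2024.
- S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- D. Zhan, L. F. Toso and J. Anderson. Coreset-based task selection for sample-efficient meta-reinforcement learning. arXiv:2502.02332, 2025.
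- H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Appendix

We first collect some Gaussian estimates and prove Lemmas 2 and 3. The central argument is in Appendix A.4, and the two theorems follow it.

**Notation:** For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\mathbb S^n$ for the symmetric matrices, $\operatorname{sym}(M)=(M+M^\top)/2$, and $e_i$ for the standard basis of $\mathbb R^n$. A quadratic form is identified with its self-adjoint operator. All algorithms and choices are measurable.

### A.1 Auxiliary Lemmas

An $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+t$ except with probability $e^{-t^2/2}$ (see Vershynin, 2018). Hence, for $r\le n$,
$$\mathbb P(\|W\|>2+t)\le e^{-nt^2/2},\qquad \mathbb P(\|b_j\|>2+t)\le e^{-nt^2/2}.\tag{6}$$

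We also use the following standard fact. Suppose a standard Gaussian vector $\theta$ is measured along adaptively chosen vectors with span $V$. Given the answers, its projection on $V$ is known, and its projection on $V^\perp$ is standard Gaussian. This follows by induction, since each measurement vector is fixed given the earlier answers.

**Lemma 4** (Small balls). *If $g$ is a Gaussian vector with any mean and $m=\mathbb E\|g\|^2>0$, then $\mathbb P(\|g\|^2\le10^{-4}m)\le0.02$.*

*Proof.* Choose orthonormal coordinates in which the $g_i$ are independent, with means $\mu_i$ and variances $\lambda_i$. For $s>0$,
$$\mathbb Ee^{-sg_i^2}=(1+2s\lambda_i)^{-1/2}e^{-s\mu_i^2/(1+2s\lambda_i)}\le\big(1+2s(\lambda_i+\mu_i^2)\big)^{-1/2}.$$
Thus $\mathbb Ee^{-s\|g\|^2}\le(1+2sm)^{-1/2}$. Markov's inequality with $s=10^4/(2m)$ gives the bound $\sqrt e/100$. ∎

**Lemma 5** (Gram matrices). *For $\Lambda,\eta>0$ there is $c'>0$ with the following property. Let $G\in\mathbb R^{n\times m}$ be centered Gaussian, with $m\le c'n$ and $\operatorname{Var}\langle w,G\rangle\le\Lambda\|w\|_F^2/n$ for all $w$. For any fixed $0\preceq\Theta\preceq I_n$,*
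$$\mathbb P\big(\|G^\top\Theta G-\mathbb EG^\top\Theta G\|>\eta\big)\le2e^{-c'n}.$$

*Proof.* For a unit vector $a$, the variable $a^\top G^\top\Theta Ga$ has the law of $\sum_{i\le n}\lambda_ig_i^2$, with independent standard normal $g_i$ and $0\le\lambda_i\le\Lambda/n$. By Bernstein's inequality, it deviates from its mean by $\eta/2$ with probability at most $2e^{-c''n}$, where $c''$ depends only on $\eta/\Lambda$. Take a union bound over a $1/4$-net of the sphere of size at most $9^m$. ∎

### A.2 Proof of Lemma 2

Let $A_0=A-BK_0$. Then $A_0^\top\bar PA_0\preceq\bar P-\bar Q\preceq(1-\kappa^{-2})\bar P$. For $K\in\mathcal B$, the operator norm of $A-BK$ in the metric $\bar P$ is therefore at most
$$1-\kappa^{-2}/2+\kappa^2\|K-K_0\|\le1-\kappa^{-2}/4.$$
So the series $\Sigma_K=\sum_t(A-BK)^t\Sigma_0((A-BK)^t)^\top$ and its first two derivatives converge geometrically, with sums of norm $O_\kappa(1)$.

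Since $K_0^\top\bar RK_0\preceq\bar P$, we have $\|K_0\|\le\kappa$. For any task,
$$P_{K_0}-\bar P=\sum_t(A_0^t)^\top\big(Q-\bar Q+K_0^\top(R-\bar R)K_0\big)A_0^t$$
has norm $O_\kappa(\epsilon)$. The matrix $RK_0-B^\top P_{K_0}A_0$ vanishes for the reference cost, so it also has norm $O_\kappa(\epsilon)$. It has $n_u$ rows, and hence $\|\nabla J(K_0)\|_F^2=O_\kappa(n_u\epsilon^2)$.

Next, $I/(2\kappa)\preceq Q\preceq P_{K^\star}\preceq P_{K_0}$. This bounds $R_\star$, and the same contraction argument in the metric $P_{K^\star}$ gives $\|\Sigma_{K^\star}\|=O_\kappa(1)$. Finally, apply (1) at $K_0$, using $R_\star\succeq R\succeq I/(2\kappa)$ and $\Sigma_{K_0}\succeq I/\kappa$. ∎

### A.3 Proof of Lemma 3

We have $\|Z\|\le4$, so $\|Q-I\|\le\epsilon/2$. The reference cost $(I,I)$ has $K_0=0$ and $\bar P=\operatorname{diag}(\frac43I,I)$. Definition 1 therefore holds. The dynamics do not involve $(H,b)$, so neither does the stabilizing set.

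The vectors $x_0^1$ and $x_0^2$ are uncorrelated. Substituting the dynamics into the cost gives, for stabilizing $K$,
$$J(K)=\tfrac43\operatorname{tr}H+r+\mathbb E\sum_{t\ge0}\Big(2\|u_t^1\|^2+\|u_t^2\|^2+\tfrac\epsilon8(x_t^1)^\top Zu_t^1\Big).\tag{7}$$
Each $u_t$ is a linear function of $x_0$ determined by $K$, so $\mathbb E\|u_t^1\|^2$ and $\mathbb E\|u_t^2\|^2$ are affine in $H$. Writing $u_t^1=M_tx_0^1+M_t'x_0^2$, we also have
$$\mathbb E(x_t^1)^\top Zu_t^1=2^{-t}\operatorname{tr}(M_tHZ)=2^{-t}\operatorname{tr}(M_tb).$$
This proves that $J(K)$ is affine in $(H,b)$.

Completing the square in (7) shows that the optimal feedback is $u^1=-\frac\epsilon{32}Z^\top x^1$ and $u^2=0$. By (1), the gap is at least
$$\tfrac12\|K-K^\star\|_F^2\ge2^{-11}\epsilon^2\|\widehat Z-Z\|_F^2.$$
Since $\|H\|^2\le2$, (5) follows. ∎

### A.4 Proof of Proposition 1

**Objective:** We run the algorithm inside a process that reveals additional measurements and magnifies the residual. We show that, with probability about $0.9$ or more, the process finishes within $pk$ magnifications. This forces a large residual on most tasks.

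Condition on the algorithm's random seed. Write $b=[b_1,\dots,b_N]\in\mathbb R^{n\times p}$ and $Z=H^{-1}b$, which exists almost surely. Fix
$$\Lambda=2400,\qquad \eta=10^{-9},\qquad z=\zeta^2/36,\qquad C_1=\log(1+4\Lambda/z),\qquad h=\lceil npk/20\rceil .$$
Take $k_0=\lceil40C_1\rceil$. Choose $c_0$ so that $4\Lambda c_0\le\eta$, $40C_1c_0\le1$ and $2c_0\le c'$, with $c'$ from Lemma 5.

**The posterior residual:** Let $\omega\in\mathbb R^h$ be an independent standard Gaussian vector. Then $\theta=(\sqrt nW,\sqrt nb,\omega)$ is standard Gaussian in
$$\mathcal H=\mathbb S^n\times\mathbb R^{n\times p}\times\mathbb R^h.$$
We write $|\cdot|$ for the norm of $\mathcal H$ and view $\mathbb S^n$ as a subspace. At any stage, $V\subset\mathcal H$ is the span of all measurement vectors used so far, and $\mathbb E_*$ is expectation given all the answers.

For $Y,w\in\mathbb R^{n\times p}$ and invertible $\Psi\in\mathbb R^{p\times p}$, define
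$$\mathcal L_Yw=\big(-\zeta\operatorname{sym}(wY^\top),\,w,\,0\big),\qquad F_{V,Y,\Psi}(w)=\operatorname{dist}\big(\mathcal L_Y(w\Psi^\top),V\big)^2 .$$
If $Y$ and $\Psi$ are determined by the past, then
$$F_{V,Y,\Psi}(w)=n\operatorname{Var}_*\langle w,(b-HY)\Psi\rangle.\tag{8}$$
We will also evaluate the geometric definition of $F$ at the true solution $Z$, where (8) is not used.

The process maintains a matrix $\Psi$. At each stage, set
$$Y=(\mathbb E_*H^2)^{-1}\mathbb E_*[Hb],\qquad \xi=(b-HY)\Psi,\qquad S=\mathbb E_*\xi^\top\xi,\qquad \lambda=\|F_{V,Y,\Psi}\| .$$
The matrix $Y$ is the least-squares estimate, and it satisfies $\mathbb E_*[H\xi]=0$. Consequently, every $\widetilde Y$ determined by the past satisfies
$$\Psi^\top\mathbb E_*\big[(b-H\widetilde Y)^\top(b-H\widetilde Y)\big]\Psi\succeq S.\tag{9}$$

Call a stage *regular* if $\mathbb E_*[\|W\|^2\mathbf 1_{\{\|W\|>3\}}]\le n^{-3}$. At such a stage, $\mathbb E_*\|W\|^2\le16$ and $\mathbb P_*(\|W\|>3)\le n^{-3}/9$. Write
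$$\mu=\mathbb E_*\xi,\qquad \xi_0=\xi-\mu,\qquad S_0=\mathbb E_*\xi_0^\top\xi_0=S-\mu^\top\mu.$$
The identity $\mathbb E_*[H\xi]=0$ gives $\mu=-\zeta\mathbb E_*[W\xi]$. By Cauchy–Schwarz, $\mu^\top\mu\preceq16\zeta^2S$. Summing (8) over $w=e_ia^\top$ gives $a^\top S_0a\le\lambda$ for unit $a$. Thus, at a regular stage,
$$S/2\preceq S_0\preceq\lambda I,\qquad \|\mu\|\le6\zeta\sqrt\lambda.\tag{10}$$

**The process:** Run the $T$ preliminary measurements and set $\Psi=I$. Then repeatedly apply the first rule below whose condition holds.

1. If the stage is not regular, abort.
2. *Hint.* Suppose $\lambda>\Lambda$. Abort if $h$ hints have been given. Otherwise, take a top unit eigenvector $w$ of $F_{V,Y,\Psi}$. Let $u$ be the normalized projection of $\mathcal L_Y(w\Psi^\top)$ on $V^\perp$. Measure $\theta$ along $v=(u+f)/\sqrt2$, where $f$ is a previously unused coordinate vector of $\mathbb R^h$.
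3. *Magnification.* Suppose $\lambda_{\min}(S)<1$. Abort if $pk$ magnifications have been made. Otherwise, replace $\Psi$ by $\Psi(I+aa^\top)$, where $a$ is a bottom unit eigenvector of $S$.
4. *Query.* Make the algorithm's next measurement. If none remains, finish.

The algorithm ignores the hints. There are at most $q+h+pk+1\le n^2$ stages, and throughout the process
$$\dim V+np\le T+q+h+np\le4c_0n^2.\tag{11}$$
Initially $b$ is centered and independent of $H$ and of the past. Hence $Y=0$, $S=I$ and $\lambda=1$. In particular, no hint or magnification precedes the first query.

By (6) and Doob's maximal inequality, rule 1 aborts with probability at most $n^3\,\mathbb E[\|W\|^2\mathbf 1_{\{\|W\|>3\}}]=o(1)$.

**Controlling the number of hints:**

**Lemma 6.** *Rule 2 aborts with probability at most $1/10$.*

*Proof.* By (9), a query does not increase $\operatorname{tr}S$ in conditional expectation. A magnification increases it by $3\lambda_{\min}(S)\le3$.

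Consider a hint. Both $V$ and $u$ are orthogonal to $f$, so $v$ is a unit vector in $V^\perp$. The answer $y=\langle v,\theta\rangle$ is therefore conditionally standard normal. Put $\chi=\mathbb E_*[y\xi]$ and $\dot H=\mathbb E_*[yH]$. Then $\langle w,\chi\rangle=\sqrt{\lambda/(2n)}$, and we have
$$\|\chi\|_F^2\ge\frac\lambda{2n},\qquad \|\dot H\|_F\le\frac\zeta{\sqrt n}.$$
After the hint, apply (9) with $\widetilde Y=Y+y\chi\Psi^{-1}$. The new value of $\operatorname{tr}S$ has expectation at most $\mathbb E_*\|\xi-yH\chi\|_F^2$. Since $y$, $\xi$ and $H$ are jointly Gaussian, this equals
$$\operatorname{tr}S-2\langle\chi,(\mathbb E_*H)\chi\rangle+\mathbb E_*\|H\chi\|_F^2-2\langle\mu,\dot H\chi\rangle+2\|\dot H\chi\|_F^2 .$$
The second and third terms sum to
$$\zeta^2\mathbb E_*\|W\chi\|_F^2-\|\chi\|_F^2\le-(1-16\zeta^2)\|\chi\|_F^2.$$
By (10), $|\langle\mu,\dot H\chi\rangle|\le6\zeta^2\sqrt{\lambda/n}\,\|\chi\|_F\le9\zeta^2\|\chi\|_F^2$. The last term is at most $2\zeta^2\|\chi\|_F^2$. So a hint lowers $\operatorname{tr}S$ in expectation by at least $(1-36\zeta^2)\|\chi\|_F^2\ge\Lambda/(3n)$.

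The trace starts at $p$ and stays nonnegative. The expected number of hints is therefore at most
$$\frac{3n}{\Lambda}(p+3pk)\le\frac{12npk}\Lambda\le\frac h{10}.$$
Markov's inequality completes the proof. ∎

**Controlling the residual at the true solution:** The next lemma says that every combination of columns retains $\Omega(n)$ uncertain directions, whichever measurements have been made.

**Lemma 7.** *Consider a regular stage with $\lambda\le\Lambda$. With conditional probability at least $1-n^{-3}$, both of the following hold.*

*(a) $\|F_{V,Z,\Psi}\|\le4\Lambda$.*

*(b) If this stage makes a query, let $V^+$ be the span after that query and put $F^+=F_{V^+,Z,\Psi}$. Then every unit $a\in\mathbb R^p$ satisfies*
$$\sum_{i=1}^n\big\langle e_ia^\top,\;F^+(zI+F^+)^{-1}(e_ia^\top)\big\rangle\ge\frac n8.\tag{12}$$

*Proof.* Draw an independent sample $\theta'$ from the current posterior, and mark the quantities computed from it with primes. Put
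$$X=(Z-Y)\Psi=H^{-1}\xi,\qquad X'=(Z'-Y)\Psi,\qquad \Delta=X-X'.$$
The space $V^+$ is determined by the past. If no query is made, take $V^+=V$. Let $\Pi$ be the orthogonal projector onto $V^++\operatorname{range}\mathcal L_{Z'}$. Define $\Theta\in\mathbb S^n$ by
$$g^\top\Theta g=\frac1n\sum_{i=1}^n\big|\Pi\operatorname{sym}(e_ig^\top)\big|^2 .$$
Then $0\preceq\Theta\preceq I$, and (11) gives $\operatorname{tr}\Theta\le\operatorname{rank}(\Pi)/n\le4c_0n$. Given the past, $\Theta$ depends only on $\theta'$, so it is independent of $\xi_0$. By (8),
$$\mathbb E_*[\xi_0^\top\Theta\xi_0\mid\theta']\preceq4\Lambda c_0I\preceq\eta I.$$

Apply Lemma 5 to $[\xi_0,\xi_0']$ with weight $I$, and to $\xi_0$ with weight $\Theta$. Outside an event of probability at most $2n^{-3}/9+4e^{-c'n}\le n^{-3}$, we have $\|W\|,\|W'\|\le3$ and
$$\big\|[\xi_0,\xi_0']^\top[\xi_0,\xi_0']-\operatorname{diag}(S_0,S_0)\big\|\le\eta,\qquad \|\xi_0^\top\Theta\xi_0\|\le2\eta.\tag{13}$$
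We deduce (a) and (b) from these bounds. Neither conclusion involves $\theta'$, so this suffices.

By (10) and (13), $\|\xi_0\|\le1.1\sqrt\Lambda$ and $\|\xi\|\le1.2\sqrt\Lambda$. Also $\|H^{-1}-I\|\le3.1\zeta$. Therefore
$$\|X-\xi_0\|\le10\zeta\sqrt\Lambda,\qquad \|X\|\le1.2\sqrt\Lambda,\tag{14}$$
and the same holds with primes. In particular, $\|\Delta\|\le3\sqrt\Lambda$.

Since $(\mathcal L_Z-\mathcal L_Y)(w\Psi^\top)=-\zeta\operatorname{sym}(wX^\top)$, the triangle inequality gives
$$F_{V,Z,\Psi}(w)^{1/2}\le(\sqrt\Lambda+\zeta\|X\|)\|w\|_F\le2\sqrt\Lambda\,\|w\|_F.$$
This proves (a).

For (b), observe that $I-\Pi$ annihilates both $V^+$ and $\mathcal L_{Z'}(w\Psi^\top)$. Hence, for every $w$,
$$F^+(w)\ge\zeta^2\big|(I-\Pi)\operatorname{sym}(w\Delta^\top)\big|^2.\tag{15}$$
At a query stage $S\succeq I$, so $\|S_0^{-1}\|\le2$ by (10). Given a unit vector $a$, set $g=\xi_0S_0^{-1}a$. From (13) and (14),
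$$\|g\|\le\tfrac32,\qquad g^\top\Theta g\le8\eta,\qquad \|\Delta^\top g-a\|\le4\eta+30\zeta\sqrt\Lambda\le0.02 .$$

We test (15) against the symmetric matrices $D_i=e_ig^\top+ge_i^\top$, which satisfy $|D_i|\le3$. Since $D_i\Delta=e_i(\Delta^\top g)^\top+g(\Delta^\top e_i)^\top$, every $w$ satisfies
$$\Big|\big\langle D_i,(I-\Pi)\operatorname{sym}(w\Delta^\top)\big\rangle-\langle e_ia^\top,w\rangle\Big|\le\rho_i\|w\|_F,\tag{16}$$
where
$$\rho_i=\|\Delta^\top g-a\|+\|g\|\,\|\Delta^\top e_i\|+\|\Delta\|\,|\Pi D_i| .$$
We have $\frac1n\sum_i\|\Delta^\top e_i\|^2\le9\Lambda p/n$ and $\frac1n\sum_i|\Pi D_i|^2=4g^\top\Theta g\le32\eta$. As $\Lambda p/n\le\eta$, it follows that
$$\Big(\frac1n\sum_i\rho_i^2\Big)^{1/2}\le0.02+4.5\sqrt\eta+3\sqrt{32\Lambda\eta}\le0.1 .$$
Thus at least $n/2$ indices have $\rho_i\le1/6$.

Fix such an index, and suppose $\|w-e_ia^\top\|_F\le1/2$. By (16), the inner product with $D_i$ is at least $\frac12-\frac16\cdot\frac32=\frac14$. Then (15) gives $F^+(w)\ge\zeta^2/144=z/4$. Consequently,
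$$\big\langle e_ia^\top,F^+(zI+F^+)^{-1}(e_ia^\top)\big\rangle=\min_w\Big\{\|w-e_ia^\top\|_F^2+\frac{F^+(w)}z\Big\}\ge\frac14 .$$
The remaining terms in (12) are nonnegative, which proves (b). ∎

**Controlling the number of magnifications:** By a union bound, the conclusions of Lemma 7 hold at every applicable stage with probability at least $1-1/n$. We show that rule 3 cannot abort on this event. Define
$$\Phi(V,\Psi)=\log\det\big(I+F_{V,Z,\Psi}/z\big)\ge0 .$$

*A query costs at most $C_1$.* Adding a vector to $V$ subtracts from $F_{V,Z,\Psi}$ a positive semidefinite operator of rank at most one, and the result is positive semidefinite. Eigenvalue interlacing and Lemma 7(a) give
$$\Phi(V^+,\Psi)\ge\Phi(V,\Psi)-C_1.\tag{17}$$

*A hint costs at most $\log2$, for every value of $\Psi$.* Let $d$ be the projection of $\mathcal L_Z(w\Psi^\top)$ on $V^\perp$. It is orthogonal to the unused coordinate $f$, so $\langle d,v\rangle^2\le|d|^2/2$. Hence the new operator $I+F/z$ dominates half of the old one. The two differ by rank at most one, so the determinant falls by a factor of at most two.

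*Each magnification gains at least $(n/8)\log4$.* More precisely, consider a query stage, and let $U$ be any product of $j$ matrices $I+aa^\top$ with unit vectors $a$. We claim that
$$\Phi(V^+,\Psi U)\ge\Phi(V^+,\Psi)+\frac{nj}8\log4.\tag{18}$$
All singular values of $U$ are at least one, and $\det U=2^j$. So $UU^\top$ has orthonormal eigenvectors $a_l$ with eigenvalues $e^{\sigma_l}$, where $\sigma_l\ge0$ and $\sum_l\sigma_l=j\log4$. Let $\Omega$ be the operator that multiplies $e_ia_l^\top$ by $\sigma_l$, and put
$$\varphi(s)=\log\det\big(I+e^{s\Omega}F^+/z\big).$$
Since $F_{V^+,Z,\Psi U}(w)=F^+(wU^\top)$, we have $\varphi(0)=\Phi(V^+,\Psi)$ and $\varphi(1)=\Phi(V^+,\Psi U)$. Expansion in principal minors shows that $e^{\varphi(s)}$ is a nonnegative combination of exponentials in $s$. Hence $\varphi$ is convex, and (12) gives
$$\varphi(1)-\varphi(0)\ge\varphi'(0)=\operatorname{tr}\big(\Omega F^+(zI+F^+)^{-1}\big)\ge\frac n8\sum_l\sigma_l.$$
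This proves (18). Because (12) holds for all $a$ simultaneously, $U$ may depend on later answers.

Now split the process into blocks, each consisting of one query and the hints and magnifications that follow it. Suppose a block leads from $(V,\Psi)$ to $(\widetilde V,\Psi U)$, with $i$ hints and $j$ magnifications. Apply the bound for hints at the final matrix $\Psi U$, then (18), then (17). This gives
$$\Phi(\widetilde V,\Psi U)\ge\Phi(V^+,\Psi U)-i\log2\ge\Phi(V,\Psi)-C_1+\frac{nj}8\log4-i\log2 .$$

If rule 3 aborts, there have been $pk$ magnifications. Summing over the blocks and using $h\le npk/10$, the final potential is at least
$$\frac{npk}8\log4-h\log2-C_1q\ge\frac{npk}{10}-\frac{npk}{40}=\frac{3npk}{40}.$$
But the aborting stage is regular and has $\lambda\le\Lambda$, because rules 1 and 2 did not apply. Lemma 7(a) then bounds the same potential by $npC_1\le npk/40$, a contradiction.

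**Controlling the output:** We have shown that the process finishes with probability at least $0.9-o(1)$. When it does, $S\succeq I$. By (9), the output $\widehat Z=[\widehat Z_1,\dots,\widehat Z_N]$ satisfies
$$\mathbb E_*\big[(b-H\widehat Z)^\top(b-H\widehat Z)\big]\succeq\Gamma:=(\Psi\Psi^\top)^{-1},\qquad \Gamma\preceq I,\qquad \det\Gamma\ge4^{-pk}.$$
Let $\Gamma_1,\dots,\Gamma_N$ be the $r\times r$ diagonal blocks of $\Gamma$. Each has determinant at most one, and Fischer's inequality gives $\prod_j\det\Gamma_j\ge\det\Gamma$. So at most $N/4$ blocks have determinant below $4^{-4rk}$.

For every other $j$, the arithmetic–geometric mean inequality gives
$$\mathbb E_*\|b_j-H\widehat Z_j\|_F^2\ge\operatorname{tr}\Gamma_j\ge r4^{-4k}.$$
This residual is conditionally Gaussian, so Lemma 4 applies. The average probability in Proposition 1 is therefore at most $0.1+o(1)+0.25+0.02\le1/2$. ∎

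### A.5 Proof of Theorem 1

Use the tasks (4), with each $b_j$ drawn from its Gaussian law conditioned on $\|b_j\|\le3$. By (5) and $n_u\le3r$, success on task $j$ implies
$$\|b_j-H\widehat Z_j\|_F^2\le3\cdot2^{12}\,re^{-L}.\tag{19}$$
By decreasing $c$, we may assume that $L$ exceeds any given universal constant. On answers that no valid family produces, we let the learner act arbitrarily within its budgets.

**Proof of (2):** Take $H=I$. Given oracle access to one random task, place it at a uniformly random position among the $N$ unseen tasks, and simulate all other tasks. A successful learner queries this task at most $q/N$ times in expectation. Stop it if it would exceed $4q/N$ such queries. The resulting algorithm solves the task with probability at least $1/2$. Removing the conditioning on $\|b\|$ changes this probability by $o(1)$, by (6).

By Lemma 3, the algorithm makes only linear measurements of $b$. If $4q/N\le nr/2$, the posterior of $b$ is Gaussian with total variance at least $r/2$. Lemma 4 and (19) then bound the success probability by $0.02$, a contradiction. Hence $q>Nnr/8\ge Nn_xn_u/48$.

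**Proof of (3):** Put $p=Nr$ and $k=\lfloor\min\{L/6,\;c_0n/p\}\rfloor$, and assume $L\ge6k_0$. If $k<k_0$, then $np>c_0n^2/k_0$, and (3) follows from (2).

Suppose $k\ge k_0$, so that $N\le n$. Draw $W$ from its Gaussian law conditioned on $\|W\|\le3$. A learner that succeeds on every family also succeeds on average over $W$. Simulate it, drawing the training tasks' right-hand sides as part of the random seed. By Lemma 3, each training query is then a linear measurement of $H$. Each adaptation query is a linear measurement of $(H,b_1,\dots,b_N)$.

Removing the conditioning on $W,b_1,\dots,b_N$ changes probabilities by at most $(n+1)e^{-n/2}$. Since $k\le L/6$ and $4\log4<6$, the right side of (19) is at most $10^{-4}r4^{-4k}$ for large $L$. The simulated algorithm therefore reaches the accuracy in Proposition 1 with average probability at least $3/4-o(1)>1/2$.

For $T\le c_0n_x^2/4\le c_0n^2$, the proposition forces
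$$q>c_0npk\ge\frac{c_0}2\min\Big\{\frac{npL}6,\;c_0n^2\Big\}.$$
Using $n\ge n_x/2$ and $p\ge Nn_u/3$ gives (3). ∎

### A.6 Proof of Theorem 2

By Lemma 2, a small enough $c_\kappa$ ensures that every task has $K^\star\in\mathcal B$.

**Part (a):** We may assume $\epsilon'>0$. Differentiating (1) and using Lemma 2 gives, on $\mathcal B$,
$$\big\|\nabla J(K)-2R_\star(K-K^\star)\Sigma_K\big\|_F=O_\kappa\big(\|K-K^\star\|_F^2\big).$$
The operator $M\mapsto2R_\star M\Sigma_K$ is self-adjoint. Its spectrum lies in a compact subinterval of $(0,\infty)$ that depends only on $\kappa$. Hence there are $\gamma,\beta\in(0,1)$, depending only on $\kappa$, such that
$$\|K-\gamma\nabla J(K)-K^\star\|_F\le(1-\beta)\|K-K^\star\|_F$$
whenever $K\in\mathcal B$ and $\|K-K^\star\|_F\le\beta$.

The second derivatives of $J$ are $O_\kappa(1)$ on $\mathcal B$. Forward differences with a small enough spacing therefore estimate the gradient to any prescribed error $\beta\delta/\gamma$, using $n_xn_u+1$ queries. The resulting iterates satisfy
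$$\|K_t-K^\star\|_F\le(1-\beta)^t\|K_0-K^\star\|_F+\delta.$$
Take $\delta$ to be a small multiple of $\sqrt{\epsilon'}\le\sqrt{n_u}\,\epsilon$. For small $c_\kappa$, induction shows that the iterates stay in the region where the contraction holds. By (1) and Lemma 2, the gap is at most $\epsilon'$ after $O_\kappa(L)$ steps. Run this procedure on each of the $N$ tasks.

**Identification from random gains:** By (1), the cost of a task on $\mathcal B$ is determined by two sets of parameters:

- the shared parameter $\vartheta=(A,B,\Sigma_0)$, of dimension at most $d_0=3n_x^2$;
- the task parameter $\phi=(J(K^\star),R_\star,K^\star)$, of dimension at most $d_1=3n_xn_u$.

Call these parameters *admissible* if $\Sigma_0\succ0$, $R_\star\succ0$, $K^\star\in\mathcal B$, and every gain in $\mathcal B$ stabilizes $(A,B)$. These conditions are semialgebraic. For admissible parameters, the equality in (1) defines a rational function $J_{\vartheta,\phi}$ on $\mathcal B$ whose unique minimizer is $K^\star$.

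Given finitely many tasks, query each at $m>2d_1$ independent uniform points of $\mathcal B$. Choose an admissible $\vartheta'$ and admissible $\phi_i'$ that reproduce all the answers, and output the corresponding minimizers. Such a choice exists because the true parameters qualify, and it can be made semialgebraically.

**Lemma 8.** *Almost surely, this procedure returns a wrong gain for at most $2d_0/(m-2d_1)$ tasks.*

*Proof.* We use two facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. A set whose base has dimension at most $d$ and whose fibers have dimension at most $d'$ has dimension at most $d+d'$.

Fix $s$ of the tasks. Consider the tuples consisting of admissible $\vartheta,\vartheta'$, admissible $\phi_i,\phi_i'$ for these tasks, and their $sm$ query points. Require that, for each $i$, the functions $J_{\vartheta,\phi_i}$ and $J_{\vartheta',\phi_i'}$ have different minimizers but agree at the query points of task $i$.

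Two distinct rational functions agree on a subset of $\mathcal B$ of dimension at most $n_xn_u-1$. The set of such tuples therefore has dimension at most
$$2d_0+2sd_1+sm(n_xn_u-1).$$
If $s(m-2d_1)>2d_0$, this is less than $smn_xn_u$. The projection onto the query points then has measure zero. A union over the finitely many sets of tasks proves the lemma. ∎

**Part (b):** Apply the procedure to the $N$ unseen tasks with $m=2d_1+\lceil8d_0/N\rceil$. At most $N/4$ outputs are wrong, and the number of queries is $Nm\le7Nn_xn_u+24n_x^2$.

**Part (c):** Take $m=3d_1=9n_xn_u$ and $M=\lfloor8n_x/n_u\rfloor$ training tasks. Training uses $Mm\le72n_x^2$ queries, and adaptation uses $9Nn_xn_u$. Put the $M+N$ tasks in uniformly random order before choosing the parameters. By Lemma 8, at most $2n_x/n_u$ outputs are wrong.

The tasks and their query points are independent and identically distributed. The position of a given unseen task is therefore uniform and independent of the ordered tasks and queries. Its output is wrong with probability at most
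$$\frac{2n_x/n_u}{M+N}\le\frac14 .\qquad∎$$
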